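# How Large Must a Patch Token Be? Exact Limits on In-Context Learning with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for time series forecasting often compress $p$ consecutive steps into one token. Such patching is known to hurt in-context learning (ICL) of covariate effects for one linear attention head on linear regression. We study its cost when the patch embedding and the network above it are arbitrary, a token has $B$ bits, and the function class is any regular analytic family with $m$ parameters. As the noise level $\sigma$ tends to zero, there is a transition at $p=m$. For $p\ge m$, any $B\to\infty$ suffices to match the raw data. For $p<m$, a token of $k\kappa\log_2(1/\sigma)$ bits is worth at most $k$ labeled equations, where $\kappa$ counts the directions in which a patch leaves the slope of the function undetermined. For neural network classes on $d$ covariates with $p\le m-d$, lossless ICL takes exactly $pd\log_2(1/\sigma)$ bits to leading order, so no embedding improves on storing every covariate. For linear regression we obtain the exact loss at every integer $k$. The lower bound extends to nonlinear autoregressions with covariates.

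## 1. Introduction

In forecasting with covariates, a model receives a history $(x_1,y_1),\dots,(x_H,y_H)$ and a new covariate vector $x_{H+1}\in\mathbb R^d$, and predicts $y_{H+1}$. The effect of the covariates differs between series, so a foundation model has to learn it in context. Many such models first cut the history into patches of length $p$ and embed each patch as one token (Nie et al., 2023; Das et al., 2024).

Anonymous (2024) asked whether this design obstructs ICL. They proved that on linear regression, an unbiased predictor computed by one linear attention head loses a factor of at least $p/2$. Practical models, however, use learned nonlinear embeddings and many softmax layers, and the functions they must learn are nonlinear. It is not clear whether the loss survives these changes.

All these models share one constraint: a token is a fixed number of finite-precision coordinates, and later layers see the patch only through it. We impose this constraint alone. In the low-noise limit we prove the following.

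1. **A transition for every class.** If a patch has fewer examples than the class has parameters, tokens of $o(\log(1/\sigma))$ bits lose an unbounded factor in risk. Otherwise arbitrarily slowly growing tokens lose nothing.
2. **A sharp exchange rate.** Below the transition, each labeled equation that a token retains costs at least $\kappa\log_2(1/\sigma)$ bits, for an explicit geometric dimension $\kappa$. Matching tokenizers give the exact lossless token size for neural networks with $p\le m-d$ and for all linear feature models.
3. **Time series.** A bound of the same form holds for nonlinear autoregressions, even if the model also receives the whole target series uncompressed.

## 2. Related Work

Patching was popularized by **PatchTST** (Nie et al., 2023) and is used in **TimesFM** (Das et al., 2024). Yehya et al. (2026) study patch size empirically. Chen et al. (2026) relate patch attention to reduced-rank regression. They allow nonlinear decoders after a shared linear encoder, for a fixed Gaussian process. The regression formulation of ICL is due to Garg et al. (2022). The patching bound of Anonymous (2024) restricts the network and keeps the token lossless. Ours restricts the token and leaves the network free.

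Our model is also an instance of one-shot distributed estimation (Duchi et al., 2014). Dobriban and Sheng (2020) analyze averages of local ridge estimators, and Hill and Slawski (2026) study linear regression from one-bit data. We follow Barnes et al. (2020) in bounding the Fisher information of a message and applying the van Trees inequality. Their bounds use the tails of the score, and in our setting they become trivial once $B$ exceeds a constant independent of $\sigma$. Precision-dependent bounds are known for streaming linear regression (Sharan et al., 2019; OpenAI, 2026), where the constrained resource is the learner's memory. Abelson (1980) proved rank bounds for exact computation with smooth messages. Our encoders may be discontinuous and need only preserve statistical efficiency.

The main proof adapts several ideas. Trading position for direction by sliding along a solution set resembles the dispersion argument of Golse and Saint-Raymond (2002). Summing entropy over scales is in the spirit of Hochman and Shmerkin (2012). We also use graded coordinates as in Nagel et al. (1985), and the log-determinant potential from linear bandits (Abbasi-Yadkori et al., 2011). Our tokenizers use modulo coding with decoder side information (Zamir et al., 2002).

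## 3. ICL from Patch Tokens

### 3.1. ICL for Regression

Let $y_t=f_w(x_t)+\sigma\eta_t$. The $x_t\in\mathbb R^d$ are i.i.d. with a density, the $\eta_t$ are i.i.d. standard Gaussian, and $w\in\mathbb R^m$ is drawn once per series, all independently. Put
$$\phi_w(x)=\nabla_wf_w(x),\qquad I(w)=\mathbb E_x\,\phi_w(x)\phi_w(x)^\top .$$
We assume that the class is **regular and analytic**:

1. The prior has a $C^1$ density with finite Fisher information, supported on a closed ball $\Theta$.
2. The function $f$ is analytic on $\mathbb R^d\times\Omega$ for a connected open $\Omega\supset\Theta$. Near $\Theta$, it and its first two derivatives in $w$ are bounded by a square-integrable function of $x$.
3. Distinct $w\in\Theta$ give distinct functions, and $I(w)\succ0$ on $\Theta$.

The history is cut into $N=H/p$ patches. Token $T_i$ is any measurable function of patch $i$ with at most $2^B$ values, and the function may depend on $i$. The prediction $\hat y$ is any function of $(T_1,\dots,T_N,x_{H+1})$. This includes every transformer whose patch embedding has width times precision at most $B$.

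Let $\mathcal R_N$ be the infimum of $\mathbb E(\hat y-f_w(x_{H+1}))^2$ over tokenizers and predictors. The efficient risk on raw data is asymptotic to $\sigma^2m/H$, so we define the **patching penalty**
$$\Pi(B,\sigma)=\limsup_{N\to\infty}\frac{\mathcal R_N}{\sigma^2m/H}.$$

For one patch write $x=(x_1,\dots,x_p)$, and similarly $y$ and $\eta$. Let $D\in\mathbb R^{p\times m}$ have rows $\phi_w(x_j)^\top$, and put $A=I(w)^{-1/2}D^\top$. If $I_T(w)$ is the Fisher information of a token $T$, define
$$J(T)=\sigma^2\,\mathbb E\operatorname{tr}\big(I(w)^{-1}I_T(w)\big)=\mathbb E\,\big|\mathbb E[A\eta\mid T,w]\big|^2. \tag{1}$$
The raw patch has $J=pm$.

### 3.2. Patched Transformers

Suppose $p<m$. For almost every $(x,w)$, the parameters that fit the noiseless patch,
$$M=\{w':f_{w'}(x_j)=f_w(x_j)\text{ for all }j\le p\},$$
form near $w$ a manifold of dimension $m-p$. Define the **slope dimension**
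$$\kappa=\dim\operatorname{span}\{\nabla_xf_{w'}(x_1)-\nabla_xf_w(x_1):\ w'\in M\text{ near }w\}.$$
It has the same value for almost every $(x,w)$, and $1\le\kappa\le d$ (Lemma 4.1).

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $A^\top A$. Set $\Lambda(k)=\mathbb E(\lambda_1+\dots+\lambda_k)$, interpolated linearly between integers. This is the information in the best $k$ linear combinations of the patch's $p$ equations. It increases strictly from $\Lambda(0)=0$ to $\Lambda(p)=pm$.

All limits below are as $\sigma\to0$, with the class and $p$ fixed.

**Theorem 3.1.** *Let $p<m$ and $k\in[0,p]$, and suppose $B\le(k+o(1))\,\kappa\log_2(1/\sigma)$. Then $J(T)\le\Lambda(k)+o(1)$ uniformly over $B$-bit tokenizers. Consequently*
$$\liminf_{\sigma\to0}\ \inf_{N\ge1}\ \frac{\mathcal R_N}{\sigma^2m/H}\ \ge\ \frac{pm}{\Lambda(k)} .$$
*In particular, $\Pi\to1$ requires $B\ge(p\kappa-o(1))\log_2(1/\sigma)$, and $B=o(\log(1/\sigma))$ forces $\Pi\to\infty$. (Proof in Appendix.)*

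This does not follow from counting dimensions. A token only has to reveal $\eta$ to a decoder that knows $w$, and $\eta$ can be described to any fixed accuracy with boundedly many bits. The cost arises because the encoder does not know where $w$ lies on $M$. The proof shows that a decoder which works at most points of $M$ can be used to refine an estimate of the covariates, at every scale between $1$ and $\sigma$.

**Theorem 3.2.** *There are tokenizers with the following guarantees, where $k\in\{1,\dots,p\}$.*

- *(a) For every class, $(kd+o(1))\log_2(1/\sigma)$ bits give $\limsup\Pi\le p/k$.*
- *(b) If $p\ge m$, every budget $B\to\infty$ gives $\Pi\to1$.*
- *(c) If $f_w(x)=w^\top\phi(x)$ and $p<m$, then $(p\kappa+o(1))\log_2(1/\sigma)$ bits give $\Pi\to1$.*
- *(d) If $f_w(x)=w^\top x$, $x_t\sim\mathcal N(0,\Sigma)$ and $p<d$, then $(k+o(1))\kappa\log_2(1/\sigma)$ bits give $\Pi\to pm/\Lambda(k)$.*

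*(Proof in Appendix.)*

The threshold $p\kappa$ is exact for every class once the encoder knows roughly where $w$ is.

**Proposition 3.3.** *Let $p<m$, and let the encoder be told which cube of a fixed grid contains $w$. The bound on $J$ in Theorem 3.1 still holds. Conversely, for every $\varepsilon>0$ there is a grid for which $p\kappa\log_2(1/\sigma)+O(1)$ bits give $J\ge(1-\varepsilon)pm$ for all small $\sigma$. (Proof in Appendix.)*

### 3.3. Time Series with Covariates

Now consider the stationary process
$$y_t=f_w(x_t,s_t)+\sigma\eta_t,\qquad s_t=(y_{t-1},\dots,y_{t-\ell}).$$
The prior and covariates are as before, and the covariates have all moments. We assume that $f$ is analytic and that, uniformly over $w\in\Theta$, it is a strict contraction in $s$ for the maximum norm and $f,\nabla_wf$ have polynomial growth. We also assume that no map $x\mapsto f_w(x,s)$ is constant.

Define $I(w)$, $D$, $M$ and $\Lambda$ from the noiseless stationary process, treating $(x_t,s_t)$ as the input, and assume $I(w)\succ0$ on $\Theta$. Each encoder sees its patch and the $\ell$ preceding targets. Let $I_N(w)$ be the Fisher information, given the initial state, of the $N$ tokens **together with all the targets** $y_1,\dots,y_H$.

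**Theorem 3.4.** *Suppose that almost surely $D$ has rank $p<m$ and, for each $j\le p$, the slopes $\{\nabla_xf_{w'}(x_j,s_j):w'\in M\text{ near }w\}$ span a space of dimension at least $\kappa'+1\ge2$. If $k\in[0,p]$ and $B\le(k+o(1))\kappa'\log_2(1/\sigma)$, then*
$$\frac{\sigma^2}{N}\,\mathbb E\operatorname{tr}\big(I(w)^{-1}I_N(w)\big)\le\Lambda(k)+o(1),$$
*uniformly over $N$ and the tokenizers. For the raw series the left side tends to $pm$. (Proof in Appendix.)*

## 4. Examples

Let $r+1$ be the generic rank of the vectors $\phi_w(x),\partial_1\phi_w(x),\dots,\partial_d\phi_w(x)$, where the derivatives are in $x$.

**Lemma 4.1.** *For $p<m$, the slope dimension is almost everywhere constant, and $\kappa\ge\min(r,m-p)\ge1$. If $f$ is linear in $w$, then $\kappa=\min(r,m-p)$. (Proof in Appendix.)*

Write $\beta^*$ for the infimum of those $\beta$ for which $B=\beta\log_2(1/\sigma)$ gives $\Pi\to1$.

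1. **Linear regression.** Here $m=d$ and $\kappa=d-p$, so $\beta^*=p(d-p)_+$. The most expensive patch length is $d/2$. For Gaussian covariates and $p<d$, the penalty in Theorem 3.2(d) is exactly $pd/\mathbb E(\lambda_1+\dots+\lambda_k)$, where the $\lambda_i$ are the eigenvalues of a $p\times p$ Wishart matrix with $d$ degrees of freedom. Since $\mathbb E\lambda_1\le4d$, it lies between $p/(4k)$ and $p/k$. Thus a loss of order $p$ holds for every architecture whose tokens hold a bounded number of equations.

2. **Linear feature models.** For polynomial, Fourier or other analytic features, $\beta^*=p\min(r,(m-p)_+)$.

3. **Neural networks.** Take a regular analytic network of any depth in which some first-layer unit $u^\top x+b$ has its own trainable $(u,b)$. One-hidden-layer tanh networks near an irreducible weight vector are an example (Fukumizu, 1996). Since $\partial f/\partial u=x\,\partial f/\partial b$, we have $r=d$. Hence
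$$\beta^*=pd\quad\text{for }p\le m-d,\qquad\beta^*=0\quad\text{for }p\ge m .$$
In the first range, lossless patching saves no bits per example to leading order.

4. **Geometric decay.** Let $f_w(x)=w_1+\sum_{i\le d}w_2^{\,i}x^{(i)}$ and $p=1$. The slopes trace a moment curve, so $\beta^*=\kappa=d$, although $M$ is one-dimensional. The cost therefore depends on higher derivatives of $M$ as well as its tangent space.

5. **Autoregressive networks.** Let a tanh network with $n$ hidden units also receive lagged targets, under the standing assumptions of Section 3.3. Take $d\ge2$ and $p\le n(d+2)-d$. When the lag weights vanish, the rows of $D$ and the $d$ covariate derivatives of any one row are generically independent, by the proof of Lemma 4.1. By analyticity the same holds for almost all weights and trajectories. Theorem 3.4 then applies with $\kappa'=d-1$.

## 5. Conclusion

The cost of patching depends on what one patch determines about the series. If it determines the parameters locally, a short summary is enough. If it does not, every retained equation costs at least $\kappa\log_2(1/\sigma)$ bits, whatever network reads the tokens.

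The results are leading-order statements as $\sigma\to0$. They do not cover singular or non-analytic classes such as ReLU networks. For nonlinear classes with $\kappa<d$ and no side information, we show only $p\kappa\le\beta^*\le pd$. For time series we prove only the bound on Fisher information. Our upper bounds use unrestricted decoders and make no claim about what pre-training finds.

## A. Theoretical results

We write $\gamma$ for a standard Gaussian law, $h$ for differential entropy and TV for total variation. We use two standard facts.

- **(F1)** If diffeomorphisms converge in $C^1$ to a diffeomorphism, then the images of a fixed density converge in TV. Small translations are a special case.
- **(F2)** Let $Y$ be a bounded random vector plus independent nondegenerate Gaussian noise. Let $Y'=Y+\sqrt\varepsilon\,\zeta\mu$, where $\mu$ is a fixed vector and $\zeta$ is an independent standard Gaussian scalar. Then $h(Y')-h(Y)\ge\frac\varepsilon2\,\mathbb E\big(\mu^\top\nabla\log p_{Y'}(Y')\big)^2$. This follows from de Bruijn's identity, because adding noise decreases Fisher information (Stam, 1959).

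### A.1. A local lower bound

The following model covers both regression and time series. The encoder sees $z=(a,b,q)$, where $a=(a_1,\dots,a_p)$ with $a_j\in\mathbb R^n$, $b\in\mathbb R^p$, and $q$ is also known to the decoder. There are analytic residuals $R_j(a_j,b_j,q,w)$ for $j\le p$. We assume that $\partial R_j/\partial b_j\ne0$ and that $\partial_wR$ has rank $p<m$.

Put $\theta=(q,w)$ and $\omega=(a,\theta)$. We work in an open set of $\omega$ where $R=\sigma\eta$ has an analytic solution $b(\omega,\sigma\eta)$ for small $\sigma\eta$. Define
$$z(\omega)=(a,b(\omega,0),q),\qquad\rho(\omega,w')=R(z(\omega),w').$$
Then $\rho(\omega,w)=0$, and $\rho_j$ depends on $a$ only through $a_j$. Let
$$\kappa_j(\omega)=\dim\operatorname{span}\{\nabla_{a_j}\rho_j(\omega,w'):\ \rho(\omega,w')=0,\ w'\text{ near }w\}.$$
For regression, $a=x$, $b=y$, $q$ is empty and $R_j=y_j-f_w(x_j)$. In that case $\kappa_j=\kappa$ almost everywhere.

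**Theorem A.1.** *For almost every $\omega_0$ and every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $\pi$ be a density supported within distance $\delta$ of $\omega_0$. Let $\eta$ be standard Gaussian, and suppose that the law of $(\omega,\eta)$ converges in TV to $\pi\otimes\gamma$ as $\sigma\to0$. Let $z=(a,b(\omega,\sigma\eta),q)$ with probability tending to one. For a $B$-bit function $T$ of $z$, put*
$$k_j=\mathbb E\big(\mathbb E[\eta_j\mid T,\theta]\big)^2 .$$
*Then for all sufficiently small $\sigma$,*
$$B\log2\ \ge\ (1-\varepsilon)\log(1/\sigma)\sum_{j=1}^p\kappa_j(\omega_0)(k_j-\varepsilon)-C. \tag{2}$$
*Neither $C$ nor the threshold on $\sigma$ depends on $T$ or $B$.*

*Proof.* We first choose $\delta$. We then replace $\pi$ by a bounded density close to it in TV, choose a sliding radius $t\le\delta$, and finally take $\sigma$ small. In this proof, $o(1)$ denotes an error that these choices make arbitrarily small, uniformly in $T$ and in the steps below.

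**Step 1: coordinates adapted to the solution manifolds.** Split $w=(u,v)\in\mathbb R^{m-p}\times\mathbb R^p$ so that $E_0=\partial_{v'}\rho(\omega_0,w_0)$ is invertible. The set $\{w':\rho(\omega,w')=0\}$ is locally a graph
$$\{(u+e,\ V(\omega,e))\},\qquad V(\omega,0)=v,$$
with $V$ analytic.

Let $r_i$ be the generic rank of the $a$-derivative of the Taylor coefficients of $V(\omega,\cdot)$ of orders $1,\dots,i$, and put $r_0=0$. This sequence is nondecreasing, and it is constant from some index $i_*$ on. Outside a proper analytic subset all these ranks take their generic values. We take $\omega_0$ outside that subset.

For each $i\le i_*$, choose a block $c^{(i)}$ of $r_i-r_{i-1}$ coefficients of order $i$, so that all chosen coefficients have independent $a$-differentials. Complete them by linear functions $c^{(\infty)}$ to coordinates $c$ for $a$, depending on $\theta$. We identify $\omega$ with $(c,\theta)$.

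By constancy of the ranks, the coefficients of order at most $i$ depend only on $(c^{(1)},\dots,c^{(i)},\theta)$, and $V$ does not depend on $c^{(\infty)}$. So $\partial V/\partial c^{(i)}$ has no terms of order below $i$ in $e$, for every nearby $\omega$. For any tangent vector $\dot c$ this gives
$$\big|(\partial_cV(\omega,e)-\partial_cV(\omega_0,e))\dot c\big|\le C|\omega-\omega_0|\sum_{i\le i_*}|e|^i|\dot c^{(i)}|.$$

The entries of $\dot c^{(i)}$ are among the order-$i$ Taylor coefficients of $e'\mapsto\partial_cV(\omega_0,e')\dot c$. By equivalence of norms on polynomials, the sum on the right is at most a constant times the supremum of the degree-$i_*$ Taylor polynomial on $|e'|\le|e|$. The Taylor remainder is at most $C|e|$ times that sum. Hence for small $e$,
$$\big|(\partial_cV(\omega,e)-\partial_cV(\omega_0,e))\dot c\big|\le C|\omega-\omega_0|\sup_{|e'|\le|e|}|\partial_cV(\omega_0,e')\dot c|. \tag{3}$$

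Inequality (3) survives a fixed linear change of $c$, so we normalize $\partial c/\partial a$ to be the identity at $\omega_0$. Let $w_e=(u_0+e,V(\omega_0,e))$ and $g_j(e)=\nabla_{a_j}\rho_j(\omega_0,w_e)$. Differentiating the equation of the graph gives
$$\partial_{v'}\rho(\omega_0,w_e)\,\partial_cV(\omega_0,e)\,\dot c=-\big(g_j(e)^\top\dot c_j\big)_{j\le p}, \tag{4}$$
where $\dot c_j$ is the block corresponding to $a_j$. We have $g_j(0)=0$, and $\{g_j(e):|e|\le t\}$ spans $\kappa_j(\omega_0)$ dimensions.

**Step 2: a schedule of noise covariances.** We build a decreasing sequence of block-diagonal matrices $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_p)$, starting from $\delta^4$ times the identity. As long as some $|e|\le t$ and some $j$ satisfy $g_j(e)^\top\Gamma_jg_j(e)\ge\sigma^2$, choose such a pair with $|e|$ minimal. By continuity,
$$g_j(e)^\top\Gamma_jg_j(e)=\sigma^2,\qquad g_i(e')^\top\Gamma_ig_i(e')\le\sigma^2\quad\text{for all }i\text{ and }|e'|\le|e|. \tag{5}$$
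Writing $g=g_j(e)$, update
$$\Gamma_j\leftarrow\Gamma_j-\varepsilon\sigma^{-2}\,\Gamma_jgg^\top\Gamma_j. \tag{6}$$

This multiplies $\det\Gamma_j$ by $1-\varepsilon$ and adds $\varepsilon gg^\top/((1-\varepsilon)\sigma^2)$ to $\Gamma_j^{-1}$. The determinant of $\Gamma^{-1}$ grows exponentially while its trace grows at most linearly, so the process stops.

At the end, $g_j(e)^\top\Gamma_jg_j(e)<\sigma^2$ for all $j$ and $|e|\le t$. Complete $\kappa_j$ independent vectors $g_j(e)$ to a basis. Hadamard's inequality in that basis gives $\det\Gamma_j\le C\sigma^{2\kappa_j}$. The number $n_j$ of updates to block $j$ therefore satisfies
$$n_j\ge\frac{2\kappa_j\log(1/\sigma)-C}{|\log(1-\varepsilon)|}. \tag{7}$$

**Step 3: simulating label noise by sliding.** Draw $\omega=(c,\theta)\sim\pi$, and let $\bar T$ be the token of the noiseless patch $z(\omega)$. Fix one step $(e,j,\Gamma)$ of the schedule, and draw $G\sim\mathcal N(0,\Gamma)$ independently. We claim that
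$$\mathbb E\Big(\mathbb E\big[g_j(e)^\top G_j/\sigma\ \big|\ \bar T,\theta,c+G\big]\Big)^2\ge k_j-\varepsilon. \tag{8}$$

Let $\xi\in\mathbb R^p$ be independent of everything else, with independent centered Gaussian entries of variances $1-g_i(e)^\top\Gamma_ig_i(e)/\sigma^2$. By (5) these variances are nonnegative and $\xi_j=0$. The vector $\eta^\circ$ with entries $\eta_i^\circ=\xi_i-g_i(e)^\top G_i/\sigma$ is standard Gaussian. Define
$$w'=\big(u+e,\ V(c+G,\theta,e)+\sigma E_0^{-1}\xi\big),\qquad\eta'=\rho(\omega,w')/\sigma,$$
with $w'=w_0$ if the formula leaves the chart. The point $w'$ is a function of $(\theta,c+G,\xi)$. We show that $(z(\omega),w')$ has nearly the law of the true pair $(z,w)$.

Write $(G,\xi)$ as a linear image of a standard Gaussian vector $\zeta$, so that $\eta^\circ=U\zeta$ for a matrix $U$ with orthonormal rows. Fix $\omega$. Then $\eta'=0$ at $\zeta=0$, and on the ball $|\zeta|\le\delta^{-1/4}$,
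$$\|\partial\eta'/\partial\zeta-U\|\le C\delta, \tag{9}$$
with $C$ independent of $\delta$. To see this, note that (4) and (5) give $\|\partial_cV(\omega_0,e')\Gamma^{1/2}\|\le C\sigma$ for $|e'|\le|e|$. By (3), moving the base point from $\omega_0$ to $(c+G,\theta)$ changes $\partial_cV\,\Gamma^{1/2}$ by at most $C\delta\sigma$. Every matrix $\partial_{v'}\rho$ involved equals $E_0+O(\delta)$. Now (9) follows from the chain rule and (4).

On this ball, $|\eta'-\eta^\circ|=O(\delta^{3/4})$. The map $\zeta\mapsto\zeta+U^\top(\eta'-U\zeta)$ is injective there, has Jacobian $1+O(\delta)$, and changes $|\zeta|^2$ by $O(\delta^{1/2})$. Its image law is thus within $o(1)$ of $\gamma$ in TV. Applying $U$ shows the same for the law of $\eta'$ given $\omega$.

Now describe a pair $(z,w)$ by the local coordinates $(z,u,R(z,w)/\sigma)$. Let $\nu$ be the image of $\pi$ under the local diffeomorphism $\omega\mapsto(z(\omega),u)$. By (F1), the true pair has law within $o(1)$ of $\nu\otimes\gamma$ in these coordinates. The simulated pair has coordinates $(z(\omega),u+e,\eta')$. By the previous paragraph, and by (F1) for the translation by $e$, its law is also within $o(1)$ of $\nu\otimes\gamma$.

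Let $[\cdot]_K$ denote clipping to $[-K,K]$, and let $\psi(T,q,w)=[\mathbb E[\eta_j\mid T,\theta]]_K$ in the true model. Conditional expectation does not increase fourth moments. So we can fix $K=K(\varepsilon)$, before choosing $\delta$, such that
$$\mathbb E\big(2\psi\,[\eta_j]_K-\psi^2\big)\ge k_j-\varepsilon/3,\qquad2K\,\mathbb E\big|\eta_j-[\eta_j]_K\big|\le\varepsilon/3.$$
The first integrand is a bounded function of $(z,w)$, so its mean changes by $o(1)$ when we pass to the simulated pair. Put $\psi'=\psi(\bar T,q,w')$. Replacing $[\eta'_j]_K$ by $[\eta^\circ_j]_K$, and then by $\eta^\circ_j$, yields
$$\mathbb E\big(2\psi'\eta_j^\circ-\psi'^2\big)\ge k_j-\varepsilon.$$
The variable $\psi'$ is a function of $(\bar T,\theta,c+G,\xi)$. The left side is therefore at most the second moment of the conditional mean of $\eta^\circ_j$ given these variables. Since $\eta_j^\circ=-g_j(e)^\top G_j/\sigma$ and $\xi$ is independent, this proves (8).

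**Step 4: summing the entropy changes.** Let $\mathcal H(\Gamma)=h(c+G\mid\bar T,\theta)$. The conditional score of $c+G$ is $-\Gamma^{-1}\mathbb E[G\mid\bar T,\theta,c+G]$. Apply (F2) conditionally, with $\mu=\Gamma_jg/\sigma$ in block $j$. By (8), the update (6) lowers $\mathcal H$ by at least $\frac\varepsilon2(k_j-\varepsilon)_+$.

Initially $\mathcal H\le C$, because $c$ is bounded. At every stage,
$$\mathcal H\ge h(c+G\mid\theta)-B\log2\ge h(c\mid\theta)-B\log2.$$
Here $h(c\mid\theta)>-\infty$, because $\pi$ is bounded and has bounded support. Hence
$$B\log2+C\ge\frac\varepsilon2\sum_jn_j(k_j-\varepsilon)_+.$$
Substituting (7) and using $\varepsilon/|\log(1-\varepsilon)|\ge1-\varepsilon$ gives (2). □

### A.2. Proof of Theorem 3.1

Fix $\varepsilon>0$. Countably many of the balls supplied by Theorem A.1 cover almost all $(x,w)$. We can therefore choose finitely many disjoint cells $Q$ of positive probability, each inside such a ball, and a function $\bar A$ with $\mathbb E\|A-\bar A\|_F^2\le\varepsilon^2$ that is constant on each cell and zero elsewhere.

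Revealing the cell can only increase (1). Under the law conditioned on $Q$, let $\psi_Q=\mathbb E_Q[\eta\mid T,w]$ and $S_Q=\mathbb E_Q\psi_Q\psi_Q^\top$. Then
$$\sqrt{J(T)}\le\varepsilon+\Big(\sum_Q\mathbb P(Q)\operatorname{tr}(\bar A_Q^\top\bar A_QS_Q)\Big)^{1/2}.$$
The eigenvalues of $S_Q$ lie in $[0,1]$, and Theorem A.1 gives
$$\operatorname{tr}S_Q\le k':=\min\{p,\ k/(1-\varepsilon)+p\varepsilon+o(1)\}.$$
By Ky Fan's inequality, each trace in the sum is at most the interpolated sum of the top $k'$ eigenvalues of $\bar A_Q^\top\bar A_Q$. The square root of that sum is $1$-Lipschitz in $\bar A_Q$ for the Frobenius norm. Letting $\sigma\to0$ and then $\varepsilon\to0$ gives $\limsup\sup_TJ(T)\le\Lambda(k)$.

For the risk we use the van Trees argument (Gill and Levit, 1995). Let $\pi_0$ be the prior density, $S$ the score of all the tokens, and $\chi_w=I(w)^{-1}\phi_w$. View the prediction as a function $\hat f$ of the query. Integration by parts in $w$ gives
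$$\mathbb E\big\langle\hat f-f_w,\ \chi_w^\top S+\operatorname{div}_w(\pi_0\chi_w)/\pi_0\big\rangle_{L^2(x)}=m.$$
The tokens are independent given $w$, and $\mathbb E[S\mid w]=0$. So the second argument has mean squared norm $\sigma^{-2}\sum_iJ(T_i)+C_0$, where $C_0$ depends only on the class and the prior. Cauchy–Schwarz yields
$$\frac{\mathcal R_N}{\sigma^2m/H}\ge\frac{pm}{\sup_TJ(T)+C_0\sigma^2/N}.$$
This proves the theorem. It also shows that $\Pi\ge1$ for every $p$ and $B$. □

### A.3. Proofs of Theorem 3.2 and Proposition 3.3

It is enough to build decoders that know $w$.

**Lemma A.2.** *Let $P=P(x)$ be an orthogonal projection of $\mathbb R^p$ with $I_P(w)=\mathbb E_xD^\top PD\succ0$ on $\Theta$. Suppose some function $\hat S(T,w)$ satisfies $\hat S-D^\top P\eta\to0$ in probability, uniformly over $w\in\Theta$. Then*
$$\limsup\Pi\le\frac pm\,\mathbb E\operatorname{tr}\big(I(w)I_P(w)^{-1}\big).$$

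*Proof.* Truncating $\hat S$ at a slowly growing level upgrades the convergence to uniform $L^2$ convergence. With $S=D^\top\eta$, optimality of conditional expectation gives
$$\sigma^2I_T(w)\succeq\mathbb E[S\hat S^\top+\hat SS^\top-\hat S\hat S^\top\mid w]=I_P(w)-o(1).$$

Fix a small $\sigma$ and discard token values of probability zero. The remaining probabilities are positive and $C^1$ in $w$. Since $I_T\succ0$, they separate nearby parameters. By identifiability and compactness, finitely many one-bit tokenizers separate all other pairs in $\Theta$. Use these on an arbitrarily small fraction of the patches, and use $T$ on the rest.

The result is a regular, identifiable multinomial model. At interior points its maximum likelihood estimator $\hat w$ is asymptotically normal with the inverse Fisher covariance (Van der Vaart, 2000, Theorem 5.39). By Pinsker's inequality and the definition of $\hat w$, the error $|\hat w-w|$ is at most a constant times the error of the empirical frequencies. So $N|\hat w-w|^2$ is uniformly integrable. Predict $f_{\hat w}(x_{H+1})$, apply the delta method, and let the small fraction tend to zero. □

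*Proof of Theorem 3.2.* Let $L\to\infty$ sufficiently slowly. We encode real numbers in three ways.

- A **coarse copy** clips to $[-L,L]$ and rounds to accuracy $1/L$. It takes $O(\log L)$ bits.
- A **fine copy** clips to $[-L,L]$ and rounds to accuracy $\sigma/L$. It takes $\log_2(1/\sigma)+O(\log L)$ bits.
- A **residue** reduces modulo $L\sigma$ and rounds to accuracy $\sigma/L$. It takes $O(\log L)$ bits.

From the residue of $z$ and a number $z_0=z+O_P(\sigma)$, one recovers $(z-z_0)/\sigma$ up to $o_P(1)$. Every token below includes a coarse copy of $x$, so a decoder that knows $w$ knows $D$ up to $o_P(1)$. Each convergence below holds along every convergent sequence in $\Theta$, and hence uniformly.

(a) Store fine copies of $x_1,\dots,x_k$ and residues of $y_1,\dots,y_k$. The decoder computes $f_w(x_j)$ to accuracy $o_P(\sigma)$ and recovers $\eta_j$ for $j\le k$. Apply Lemma A.2 with $I_P=kI(w)$.

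(b) Take a $1/L$-net of $\Theta$. For each net point, store the residue of a least-squares fit to the patch within the ball of radius $2/L$ around it. This takes $O(L^m\log L)$ bits, which fits any budget $B\to\infty$. For every $w$, the matrix $D$ has rank $m$ almost surely (Section A.5). The fit $\hat w$ at the net point nearest to $w$ therefore satisfies $(\hat w-w)/\sigma\to(D^\top D)^{-1}D^\top\eta$. The decoder recovers $D^\top\eta$, and Lemma A.2 applies with $P$ the identity.

(c) Here $D$ does not depend on $w$. Order the columns so that $D=(D_1,D_2)$ with $D_1$ square and almost surely invertible, and split $w$ accordingly. With $Z=D_1^{-1}D_2$,
$$D_1^{-1}y=w_1+Zw_2+\sigma D_1^{-1}\eta. \tag{10}$$
The matrix $Z$ parametrizes the row space of $D$. A perturbation of $x$ preserves this space to first order exactly when the derivative of each row annihilates $\ker D$. So $x\mapsto Z$ has generic rank $p\kappa$. On a compact set of arbitrarily high probability, its image is covered by $O((L/\sigma)^{p\kappa})$ balls of radius $\sigma/L$. Let that set grow slowly. Store the index of the ball and the residue of $D_1^{-1}y$. By (10), the decoder recovers $\eta$.

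(d) Let $P$ project onto the top $k$ eigenvectors of $D\Sigma^{-1}D^\top$. From the coarse copy $\hat D$, compute an orthonormal basis $\hat O$ of the corresponding eigenspace and put $W=\hat O^\top\hat D_1$. Store a fine copy of the $k\times(d-p)$ matrix $WZ$ and the residue of $WD_1^{-1}y$. By (10), the decoder recovers $WD_1^{-1}\eta=\hat O^\top\eta+o_P(1)$, and hence $D^\top P\eta$. Rotation invariance gives $I_P=\Lambda(k)\Sigma/d$. Lemma A.2 gives $\limsup\Pi\le pd/\Lambda(k)$, and Theorem 3.1 gives the reverse inequality. □

*Proof of Proposition 3.3.* For the bound on $J$, choose the cells of Section A.2 inside the grid cubes.

For the converse, take a compact set of generic $(x,w)$ with probability close to one. Take grids for $x$ and $w$ so fine that each product box meeting this set lies well inside a chart from Step 1 of Theorem A.1, close to its base point. The encoder knows the box and records it.

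It computes the point $\bar w=(u_0,\bar v)$ of the chart that fits the noisy patch exactly. It stores the residue of $\bar v$ and fine copies of the coordinates $c^{(1)},\dots,c^{(i_*)}$ at $(x,\bar w)$. By (4) there are exactly $p\kappa$ such coordinates. Together with $\bar w$, they determine the graph $V$.

Given $w=(u,v)$, the decoder solves $V(c,(u_0,\tilde v),u-u_0)=v$ for $\tilde v$. The derivative of the left side in $\tilde v$ is close to the identity, and
$$V(c,\bar w,u-u_0)-v=\sigma D_v^{-1}\eta+o_P(\sigma),$$
where $D_v$ consists of the $v$-columns of $D$. Thus the residue reveals $(\bar v-\tilde v)/\sigma$, which approximates $D_v^{-1}\eta$. With fine grids and a large constant $L$, a truncated decoder approximates $A\eta$ arbitrarily well in $L^2$. The claim follows from (1). □

### A.4. Proof of Theorem 3.4

**Reduction to one patch.** Given $w$, the initial state and all the targets, the joint density factors over $t$. So the $x_t$ are conditionally independent, and the conditional law of $x_t$ depends only on $(y_t,s_t,w)$. Let $q_i$ consist of the state at the start of patch $i$ and the targets in that patch. The score of the observed data is then
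$$\sigma^{-1}\sum_i\mathbb E[D_i^\top\eta^{(i)}\mid T_i,q_i,w].$$
Each term has mean zero given the past, so the terms are orthogonal. By stationarity, it suffices to bound $\mathbb E|\mathbb E[A\eta\mid T,q,w]|^2$ for one patch.

**Convergence of the state.** Couple the processes at noise levels $\sigma$ and $0$ through the same covariates. By contraction, their states converge to each other in all moments. Off a null set, $x\mapsto f_w(x,s)$ is a submersion. By (F1), the law of $f_w(x,s)+\sigma\eta$ therefore has a density and is TV-continuous in $(s,\sigma)$, including at $\sigma=0$. The same is true of the $\ell$-step transition kernel. The stationary law is its own image under that kernel, so it converges in TV to a law with a density. Hence the law of $(x,s,w,\eta)$ converges in TV, where $s$ is the state at the start of the patch.

**The local model.** Use small cells in $(x,s,w)$ around points where each $\nabla_xf_w(x_j,s_j)$ is nonzero. On a cell, let $b_j$ be a coordinate of $x_j$ with nonzero partial derivative, and let $a_j$ be the other $d-1$ coordinates. Put $q=(s,y)$ and $R_j=y_j-f_w(x_j,s_j)$.

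For each $\eta$, the map $(x,s,w)\mapsto(a,q,w)$ is a triangular local diffeomorphism that converges in $C^1$ as $\sigma\to0$. So the hypotheses of Theorem A.1 hold. Up to sign, $\nabla_{a_j}\rho_j$ is the slope of $f_{w'}$ restricted to a level set of $f_w$. This restriction removes one dimension, so $\kappa_j\ge\kappa'$.

Polynomial growth makes $\|A\|_F^2$ uniformly integrable as $\sigma\to0$. The cell argument of Section A.2 now gives the bound $\Lambda(k)+o(1)$. For the raw series the same quantity is $\mathbb E\|A\|_F^2\to pm$. □

### A.5. Proof of Lemma 4.1

Fix $w\in\Theta$. Since $I(w)\succ0$ and $\phi_w$ is analytic, $\phi_w(x)$ avoids any fixed proper subspace for almost every $x$. Adding rows one at a time shows that $D$ has rank $\min(p,m)$ almost everywhere.

For $p<m$, the columns of $\det(DD^\top)\,\mathrm{Id}-D^\top\operatorname{adj}(DD^\top)D$ are analytic vector fields that span $\ker D$ wherever $D$ has rank $p$. By analyticity on $M$, $\kappa$ is the rank of the family of all iterated derivatives of $\nabla_xf_w(x_1)$, of order at least one, along these fields. The rank of a countable analytic family on a connected domain is almost everywhere constant.

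The vector $\phi_w(x_1)$ and its $d$ derivatives generically span $r+1$ dimensions. Adding $\phi_w(x_2),\dots,\phi_w(x_p)$ raises the dimension to $\min(m,r+p)$. So the differential of the slope, restricted to $\ker D$, has rank
$$\min(m,r+p)-p=\min(r,m-p).$$
This is a lower bound on $\kappa$, and it equals $\kappa$ when $f$ is linear in $w$.

Finally, if $r=0$, then $\phi_w(x)$ would have locally constant direction. By analyticity it would lie on one line, which contradicts $I(w)\succ0$ because $m\ge2$. □
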